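\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\LIP}{\mathrm{LIP}}
\newcommand{\PIP}{\mathrm{PIP}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sC}{\mathsf{C}}

\title{PIP: An All-Pass Privacy Mechanism That Withstands Whole-Path Attacks on Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

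\begin{document}
\maketitle

\begin{abstract}
All-pass filtering disguises the values of a time series without changing its autocovariances. The privacy guarantee known for it concerns an attacker who makes linear use of a single released value. We construct a random all-pass filter that keeps this guarantee and, for Gaussian series, also protects against an attacker who sees the entire released series, knows $k$ true values exactly, and may use any estimator. If the filter has mean absolute group delay at most $L$ and the residual spectrum is bounded away from zero, the release lowers the attacker's mean squared error by a fraction of order at most $(k+1)/L$. We show that for every $k\ge1$ no all-pass mechanism achieves a smaller order.
\end{abstract}

\section{Introduction}

An agency that publishes a sensitive time series has to conceal the individual values while keeping the serial dependence on which modeling and forecasting rely. Differential privacy \cite{DMNS} and the Pufferfish framework \cite{KM,SWC} are usually achieved by adding independent noise, and so are the information-theoretic masks of \cite{FZ}. Such noise changes the autocovariances.

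In \cite{MRH}, McElroy, Roy and Hore avoid this loss with an all-pass filter. Their main theorem gives, for every spectral density, a class of all-pass filters whose Linear Incremental Privacy (LIP) is perfect. This means that the released value at time $t$ adds nothing to the linear prediction of the true value at time $t$ from the attacker's auxiliary series. A known filter can be inverted, so they draw the filter at random, and they show that different draws differ. They do not bound what an attacker can learn from the released series as a whole. The multivariate sequel \cite{HMR} optimizes a matrix version of LIP numerically, and it too compares the two series at a single time point.

Stronger attackers have been considered for other mechanisms. The authors of \cite{PLKY} observe that a few leaked true values can reveal how a time series was perturbed, and they design perturbations with this in mind. Similar attacks on rotated data appear in \cite{LGK}. In \cite{SC} and \cite{AKDFT}, secrecy is measured by the reconstruction error of an eavesdropper who knows everything but the key. Random Fourier phases are familiar from surrogate data \cite{TELGF}, and perturbing only the residuals of a regression is a standard device in disclosure control \cite{Bu}.

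Our problem is also related to conditional central limit theorems for random projections \cite{DF,Re}. To an attacker holding the release, the true values are random projections of it, and we need one of them to remain nearly Gaussian given many others. The entropy bounds in \cite{Re} concern i.i.d.\ Gaussian projections observed with added noise, so they do not apply here.

We strengthen the main theorem of \cite{MRH} as follows. We construct a random all-pass filter of which every realization has perfect LIP. Under the hypotheses of \cite{MRH}, it also protects against every linear attack that uses the whole released series, the whole auxiliary series and any $k$ true values. For Gaussian data it protects against every attack with this information, linear or not, provided it is applied to the part of the series that the auxiliary series does not explain (Theorem~\ref{thm:main}). Neither proviso can be dropped (Proposition~\ref{prop:nec}). Our second result is an attack on an arbitrary all-pass mechanism (Theorem~\ref{thm:lower}). Together they show that, for residual spectra bounded away from zero, the least possible leakage at mean absolute group delay $L$ has exact order $\min(1,k/L)$.

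\section{A Whole-Path Privacy Framework for Time Series}

Let $\{X_t\}$ be the sensitive series and $\{Z_t\}$ the attacker's auxiliary series, which may be absent. As in \cite{MRH}, the two are real, have mean zero, and are jointly weakly stationary with a spectral density matrix known to both parties. Trends are treated in Section~\ref{sec:ext}. Write
\[
X_t=\Pi_t+U_t,
\]
where $\Pi_t$ is the linear projection of $X_t$ on the whole of $\{Z_t\}$. The residual $\{U_t\}$ has spectral density $f=f_X-|f_{XZ}|^2/f_Z$, with $0/0=0$.

We put $z=e^{-i\lambda}$, $\langle u,f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}uf\,d\lambda$ and $\langle f\rangle=\langle1,f\rangle$. We assume $\langle f\rangle>0$ and set $\tilde f=f/\langle f\rangle$, with the same conventions for other spectral densities. The backshift operator is $B$, and $X_S=(X_s)_{s\in S}$. Mutual information is denoted by $I$ and measured in nats. All proofs are in Appendix A.

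\subsection{Utility and linear privacy of all-pass filters}

A filter $\Psi(z)=\sum_j\psi_jz^j$ with real coefficients is \emph{all-pass} if $|\Psi(z)|=1$. By a \emph{mechanism} we mean a random all-pass filter that is independent of the data. Its distribution is public and its realization is secret. It can be applied in two ways:
\[
\hat X_t=\Psi(B)X_t\quad\text{(direct release)},\qquad
\hat X_t=\Pi_t+\Psi(B)U_t\quad\text{(residual release)}.
\]
The first is the release of \cite{MRH}, and the two coincide when $f_{XZ}=0$. For each realization of $\Psi$, both give $f_{\hat X}=f_X$. The residual release requires the agency to hold $\{Z_t\}$, and in return it preserves the cross-spectrum $f_{XZ}$ as well.

For a fixed $\Psi$, the residual of either release on $\{Z_t\}$ is $Y_t=\Psi(B)U_t$. The measure of \cite{MRH} is one minus the squared correlation of $U_t$ and $Y_t$:
\[
\LIP(\Psi,f)=1-\langle\Psi,\tilde f\rangle^2 .
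\]
Given a spectral density $h$, let $H(\lambda)=\pi^{-1}\int_0^\lambda\tilde h$ for $0\le\lambda\le\pi$, and consider the filters
\begin{equation}\label{eq:flip}
\Psi(e^{-i\lambda})=\exp\{i\pi\,\sgn(\lambda)R(H(|\lambda|))\},\qquad R(0)=0,\quad R(x)+R(1-x)=1 .
\end{equation}
For $R:[0,1]\to[0,1]$, Theorem 6 of \cite{MRH} states that $\LIP(\Psi,f)=1$ when $h=f$. Their Theorem 8 gives $\LIP(\Psi,f)\ge1-\delta$ when $R$ has Lipschitz constant $L_R$ and $\tilde h$ is uniformly within a constant multiple of $\sqrt\delta/L_R$ of $\tilde f$.

We will need to measure how far a filter moves the data in time. If $\Psi(e^{-i\lambda})=e^{ig(\lambda)}$ with $g$ absolutely continuous on $[0,\pi]$, its \emph{mean absolute group delay} is
\[
\tau(\Psi)=\frac1\pi\int_0^\pi|g'(\lambda)|\,d\lambda ,
\]
and otherwise $\tau(\Psi)=\infty$. Thus $\tau(B^a)=|a|$, and for a stable causal rational all-pass filter $\tau$ is the order of the filter.

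\subsection{Path Incremental Privacy (PIP)}

LIP compares the attacker's prediction errors with and without $\hat X_t$. We make the same comparison, but give the attacker the entire release and some of the true values. Let $\MSE(X_t\mid\cdot)$ be the least mean squared error among all measurable estimators based on the listed variables. The mean is taken over both the data and the mechanism.

\begin{definition}
Let $S$ be a finite set of times and let $t\notin S$. The Path Incremental Privacy of a mechanism is
\[
\PIP(t,S)=\frac{\MSE(X_t\mid\{\hat X_s\},\{Z_s\},X_S)}{\MSE(X_t\mid\{Z_s\},X_S)},
\]
whenever the denominator is positive. We write $\PIP_{\rm lin}(t,S)$ for the same ratio when both errors are minimized over linear estimators with non-random coefficients and their mean square limits. The mechanism is $\delta$-PIP at $(t,S)$ if $\PIP(t,S)\ge1-\delta$.
\end{definition}

Perfect LIP implies no lower bound on PIP. For white noise, the filter $\Psi=B$ has $\LIP=1$ and $\PIP=0$. There are also two situations in which no randomization can help.

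\begin{proposition}\label{prop:nec}
Let $\Psi$ be any mechanism.
\begin{enumerate}[(a)]
\item If $\{X_t,Z_t\}$ is Gaussian and $f_{XZ}\ne0$ almost everywhere, the direct release has $\PIP(t,\emptyset)=0$.
\item Suppose that there is no auxiliary series, and that the $X_t$ are i.i.d., bounded and atomless with $EX_t^3\neq0$. Then $\PIP(t,\{s\})=0$ for all $s\ne t$.
\end{enumerate}
\end{proposition}

Part (b) rests on the classical fact that the bispectrum identifies phase \cite{LR}. In view of the proposition, our guarantee against arbitrary estimators is stated for the residual release of Gaussian data.

\subsection{$\delta$-PIP: the mechanism and its guarantee}

Fix once and for all three infinitely differentiable functions:
\begin{itemize}
\item $R_0:[0,1]\to[0,1]$, vanishing on $[0,1/4]$, with $R_0(x)+R_0(1-x)=1$;
\item $\chi:\RR\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ outside $(-1,2)$;
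\item $\beta:\RR\to[0,1]$, vanishing outside $(-1,1)$, with $\sum_{j\in\mathbb Z}\beta(y-j)^2=1$ for all $y$.
\end{itemize}
Let $N\ge5$ be an integer. The secret key consists of independent variables $\theta_j$, uniform on $[-\pi,\pi]$, and $\xi_{mj}$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. For $0\le y\le1$ set
\begin{equation}\label{eq:r}
r(y)=\sum_{j=2}^{N-3}\theta_j\,\chi(Ny-j)+\sum_{m=1}^\infty2^{-m}\sum_{j=2m^2}^{(N-2)m^2}\xi_{mj}\,\beta(m^2Ny-j).
\end{equation}
We call the $m$th term of the infinite series \emph{layer $m$}. The series and all its derivatives converge uniformly, and $r$ vanishes outside $[1/N,1-1/N]$. Define
\[
R(x)=\begin{cases}R_0(x)+r(2x)/\pi,&0\le x\le1/2,\\ R_0(x)-r(2-2x)/\pi,&1/2\le x\le1.\end{cases}
\]
Let $\Psi_{N,h}$ be the filter \eqref{eq:flip} with this $R$. The function $R$ has the symmetry required in \cite{MRH}, but its values are not confined to $[0,1]$.

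\begin{theorem}\label{thm:main}
Let $h$ be a spectral density with $\tilde f\le A\tilde h$ almost everywhere, and let $\Psi=\Psi_{N,h}$. Let $S$ be any set of $k\ge0$ times and let $t\notin S$. Let $1/\kappa$ be the smallest eigenvalue of the correlation matrix of $(U_s)_{s\in S\cup\{t\}}$, and put
\[
\eta=\frac{A\kappa\,(k+1)}{N}.
\]
\begin{enumerate}[(i)]
\item Every realization of $\Psi$ is all-pass, has $\LIP(\Psi,h)=1$, and has $\tau(\Psi)\le c_0N$, where $c_0$ depends only on $R_0,\chi,\beta$. Moreover $E\,\LIP(\Psi,f)\ge1-5A/N$.
\item For either release, $\PIP_{\rm lin}(t,S)\ge1-4\eta$.
\item If $\{X_t,Z_t\}$ is Gaussian, the residual release is $\delta$-PIP at $(t,S)$ with $\delta=4\cdot10^4\,\eta$. If $\delta\le1$, then also
\[
I\big(X_t;\{\hat X_s\}\,\big|\,\{Z_s\},X_S\big)\le\delta/2 .
\]
\end{enumerate}
\end{theorem}

With $h=f$ we have $A=1$, and part (i) recovers the perfect privacy of \cite{MRH} for every realization. The mechanism does not depend on $k$, $S$ or $t$. The constant $\kappa$ is always finite. It equals $1$ when $k=0$, so in that case the bounds are uniform over all spectral densities. For every $S$ we have $\kappa\le1/\operatorname{ess\,inf}\tilde f$.

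The density $h$ need not be close to $f$, since only the ratio $A$ matters. In particular, the single mechanism $\Psi_{N,1}$ serves every bounded $f$.

\begin{remark}[The role of the layers]
Part (iii) is proved by integrating by parts in the key while the release is held fixed. This bounds the Fisher information of the attacker's posterior relative to the prior. The usual form of such an argument needs negative moments of a Malliavin matrix, as in \cite{NN}, and here that matrix has dimension $k+1$, which may be proportional to $N$. We avoid inverting it. Integration by parts in the $\theta_j$ leaves a remainder of size $\sqrt\eta$. Each layer then divides the remainder by four, while the cost of using a layer only doubles from one to the next. Correcting an approximate integration by parts in stages is reminiscent of \cite{HM}, where the stages are successive time intervals.
\end{remark}

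\subsection{Optimality among all-pass mechanisms}

An attacker who knows some true values can estimate the filter by correlating them with the release. The next result quantifies this attack.

\begin{theorem}\label{thm:lower}
Let $\{X_t,Z_t\}$ be Gaussian, with any residual spectral density. Let $\Psi$ be any mechanism with $E\tau(\Psi)\le L$, where $L>0$. Let $k\ge1$ and $S_\ell=\{\ell,2\ell,\dots,k\ell\}$. Then, for either release,
\[
\limsup_{\ell\to\infty}\PIP(0,S_\ell)\le\min\Big\{1-\frac{k}{12k+101L},\ \ 8\sqrt{\frac Lk}+\frac3k\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $\{X_t,Z_t\}$ be Gaussian with $\tilde f\ge1/\kappa_0$. There is an absolute constant $C$ such that, for all $k\ge1$ and $L>0$, the residual release satisfies
\[
\frac1{113}\min\Big(1,\frac kL\Big)\le\inf_{\Psi:\,E\tau(\Psi)\le L}\ \sup_{|S|=k,\ t\notin S}\big(1-\PIP(t,S)\big)\le C\kappa_0\min\Big(1,\frac kL\Big).
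\]
\end{corollary}

So the worst-case privacy can be made to tend to one when $k/L\to0$. By Theorem~\ref{thm:lower} it tends to zero for every mechanism when $k/L\to\infty$. The Beta mixtures recommended in \cite{MRH} have an increasing $R$, hence $\tau=1$, and Theorem~\ref{thm:lower} applies to them with $L=1$ however they are randomized.

\subsection{$\delta$-PIP with trends and with multiple series}\label{sec:ext}

In \cite{MRH}, the filter is designed to pass polynomial trends up to a chosen degree. Our filter passes all degrees at once. It also applies to the multivariate setting of \cite{HMR}.

\begin{corollary}\label{cor:ext}
\begin{enumerate}[(a)]
\item If $h$ is infinitely differentiable on the circle, the coefficients of $\Psi_{N,h}$ decay faster than any power of the lag, and $\Psi_{N,h}(B)$ leaves every polynomial in $t$ unchanged.
\item Let $\{X_t\}$ and $\{Z_t\}$ be vector series, and suppose that each component of $\{U_t\}$ has normalized spectral density at most $A\tilde h$. Apply the same realization of $\Psi_{N,h}$ to all components. Then the spectral density matrix of $\{X_t\}$ is preserved. Parts (ii) and (iii) of Theorem~\ref{thm:main} hold with $t$ and the elements of $S$ read as (time, component) pairs, provided the correlation matrix defining $\kappa$ is nonsingular.
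\end{enumerate}
\end{corollary}

\section{Illustrations}

\begin{example}[Short and long memory]
Let $\{U_t\}$ be an AR(1) series with coefficient $\phi$, and put $c=(1+|\phi|)/(1-|\phi|)$. Then $1/c\le\tilde f\le c$. Wherever the true values are located, $\eta\le c(k+1)/N$ for $h=f$, and $\eta\le c^2(k+1)/N$ for $h\equiv1$. The long memory spectrum $f=|1-z|^{-2d}$, $0<d<1/2$, is unbounded but is bounded away from zero, so Corollary~\ref{cor:minimax} covers it too.
\end{example}

\begin{example}[A random delay]
Let $\{X_t\}$ be Gaussian white noise with no auxiliary series, and let $\Psi=B^a$ with $a$ uniform on $\{1,\dots,N\}$. Every realization has $\LIP=1$. The release is independent of $a$, so the best estimator of $X_t$ from it is $N^{-1}\sum_{j=1}^N\hat X_{t+j}$, and $\PIP(t,\emptyset)=1-1/N$. But one true value $X_s$ can be located in the release, which reveals $a$, and so $\PIP(t,\{s\})=0$. The mechanism $\Psi_{N,f}$ also has delay $O(N)$, and it withstands $o(N)$ true values.
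\end{example}

\section{Conclusion}

We have studied all-pass filtering against an attacker who uses everything that is released. The findings are these.
\begin{itemize}
\item Perfect LIP is compatible with complete disclosure.
\item The mechanism $\Psi_{N,f}$ has perfect LIP and perfect second-order utility, and it resists linear whole-path attacks without any distributional assumption.
\item Applied to Gaussian residuals, it resists all estimators, even those using $k$ exact true values.
\item Its leakage, of order $k/L$ at delay $L$, is optimal up to a constant factor when the residual spectrum is bounded away from zero.
\end{itemize}

The constant in Theorem~\ref{thm:main}(iii) is large. It settles the order of the trade-off but is not suited to choosing $N$ in practice. The guarantees average over the data and the key, so they are not differential privacy guarantees. Like the theorems of \cite{MRH}, they concern the exact filter applied to the stationary process. The sharp constant, and the effects of truncating the filter and of estimating $\Pi_t$, remain open.

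\appendix
\section*{Appendix A.}

We rescale so that $\langle f\rangle=1$. Let $\HH$ be the real Hilbert space of complex functions $u$ on $[-\pi,\pi]$ with $u(-\lambda)=\overline{u(\lambda)}$ and finite norm, the inner product being $(u,v)=\langle u\bar v,f\rangle$. The map $e^{is\lambda}\mapsto U_s$ extends to a linear isometry $u\mapsto U(u)$ from $\HH$ onto the closed span of $\{U_s\}$. Functions with disjoint supports are orthogonal, and multiplication by an all-pass filter is an orthogonal operator on $\HH$. Put $Y(u)=U(\Psi u)$, so that $Y_s=Y(e^{is\lambda})$. We write $\|\cdot\|$ for the norm of $\HH$, and $\|v\|_2^2=E|v|^2$ for a random vector $v$.

In the Gaussian case $U$ is an isonormal process on $\HH$, that is, a centered Gaussian family whose covariance is the inner product. Given $\Psi$, so is $Y$. Hence \emph{$Y$ is independent of $\Psi$}. Also $\{Z_s\}$ is independent of $(U,Y)$. For the residual release, $(\{\hat X_s\},\{Z_s\},X_S)$ carries the same information as $(Y,\{Z_s\},U_S)$. Therefore
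\begin{equation}\label{eq:reduce}
\PIP(t,S)=\frac{\MSE(U_t\mid Y,U_S)}{\MSE(U_t\mid U_S)},\qquad
I\big(X_t;\{\hat X_s\}\mid\{Z_s\},X_S\big)=I(U_t;Y\mid U_S).
\end{equation}

\noindent{\bf Proof of Proposition~\ref{prop:nec}}
\begin{proof}
(a) Given $\Psi$, the pair $\{\hat X_t,Z_t\}$ is stationary and Gaussian with a spectral density, hence ergodic. Its sample cross-covariances converge almost surely to the Fourier coefficients of $\Psi f_{XZ}$. So $\Psi f_{XZ}$, and with it $\Psi$, is a measurable function of the attacker's data. The Fej\'er means of $\overline\Psi$ converge boundedly almost everywhere, so applying them to $\{\hat X_t\}$ recovers $X_t$ in mean square.

(b) Given $\Psi$, the release is a stationary function of an i.i.d.\ sequence, hence ergodic. It therefore reveals its third moments $EX_0^3\sum_j\psi_j\psi_{j+a}\psi_{j+b}$. These sums are the Fourier coefficients of $\Psi(z)\Psi(w)\overline{\Psi(zw)}$. If two all-pass filters give the same sums, their ratio $q$ satisfies $q(z)q(w)=q(zw)$ almost everywhere. Taking a nonzero Fourier coefficient in $w$ gives $q(z)=z^n$ for some integer $n$.

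Let $\Psi^\circ$ be the shift of $\Psi$ whose first coefficient of largest modulus is at lag zero. The third moments determine $\Psi^\circ$, and do so measurably, because an injective Borel map between standard Borel spaces has a Borel inverse on its range. Inverting $\Psi^\circ$ gives the sequence $\{X_t\}$ up to an unknown shift. Its values are almost surely distinct, so $X_s$ determines the shift.
\end{proof}

\noindent{\bf Preliminaries for Theorem~\ref{thm:main}}

Define
\[
y(\lambda)=2\min\{H(|\lambda|),1-H(|\lambda|)\}.
\]
By the probability integral transform, $y$ is uniform on $[0,1]$ under $\tilde h\,d\lambda/2\pi$. Let $J$ be multiplication by $i\,\sgn(\lambda)$ where $H(|\lambda|)\le1/2$, and by $-i\,\sgn(\lambda)$ elsewhere. Then $J$ is an orthogonal operator on $\HH$ with $J^2=-1$. It commutes with multiplication operators, and
\begin{equation}\label{eq:J}
\Psi=\Psi_0\,e^{r(y)J},
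\end{equation}
where $\Psi_0$ is the non-random filter \eqref{eq:flip} built from $R_0$.

For $0\le j\le N-1$, \emph{band $j$} is the set $\{j\le Ny<j+1\}$, and $1_j$ is its indicator. The bands cover $[-\pi,\pi]$ up to a set that is null for $\tilde h$, hence for $f$. Bands $2,\dots,N-3$ are called \emph{interior}, and $1_*$ is the indicator of the union of the other four. Put $\chi_j=\chi(Ny-j)$. This function equals $1$ on band $j$ and vanishes outside bands $j-1,j,j+1$. Since $Ee^{\theta_jJ}=0$, averaging $\Psi$ over $\theta_j$ alone gives zero on the interior band $j$.

Let $V$ be the span of the $e^{is\lambda}$ with $s\in S\cup\{t\}$, and $V_S$ the span of those with $s\in S$. These functions are linearly independent in $\HH$, because a nonzero trigonometric polynomial has finitely many zeros. Choose an orthonormal basis $\omega_0,\dots,\omega_k$ of $V$ such that $\omega_1,\dots,\omega_k$ span $V_S$. Let $P$ be the orthogonal projection on $V$.

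\begin{lemma}\label{lem:mass}
Let $\Delta\subset[0,1]$ have Lebesgue measure $\alpha/N$, and let $\Lambda=\{y\in\Delta\}$. Then $\sum_a\|1_\Lambda\omega_a\|^2\le\alpha\eta$. Consequently $\|1_\Lambda v\|^2\le\alpha\eta\|v\|^2$ for $v\in V$, and $\|Pw\|^2\le\alpha\eta\|w\|^2$ for $w$ supported on $\Lambda$.
\end{lemma}
\begin{proof}
Let $\Gamma$ and $\Gamma_\Lambda$ be the Gram matrices of the $e^{is\lambda}$ and of the $1_\Lambda e^{is\lambda}$, $s\in S\cup\{t\}$. The diagonal entries of $\Gamma_\Lambda$ are at most $A\alpha/N$. The sum in question equals $\operatorname{tr}(\Gamma^{-1}\Gamma_\Lambda)\le\kappa\operatorname{tr}\Gamma_\Lambda\le\alpha\eta$. It is the squared Hilbert--Schmidt norm of $1_\Lambda P$, so it bounds the squared norms of this operator and its adjoint.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}, parts (i) and (ii)}
\begin{proof}
(i) The phase is odd, so $\Psi$ is all-pass with real coefficients. As in \cite{MRH}, the substitution $x=H(\lambda)$ and the symmetry of $R$ give
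\[
\langle\Psi,\tilde h\rangle=\int_0^1\cos(\pi R(x))\,dx=0 .
\]
The phase satisfies $|g'|\le\|R'\|_\infty\tilde h$, so $\tau(\Psi)\le\|R'\|_\infty\le\|R_0'\|_\infty+(2/\pi)\|r'\|_\infty$. Since $\sum_m m^22^{-m}=6$, we have $\|r'\|_\infty\le N(3\pi\|\chi'\|_\infty+12\|\beta'\|_\infty)$. This gives $\tau(\Psi)\le c_0N$.

Next, $\langle\Psi,f\rangle=\sum_j\rho_j$ with $\rho_j=(1_j\Psi,1)$ and $|\rho_j|\le\|1_j\|^2\le A/N$. If band $j$ is interior and $|l-j|\ge2$, averaging over $\theta_j$ gives $E\rho_j\rho_l=0$. So for each $j$ at most five values of $l$ have $E\rho_j\rho_l\neq0$. As $\sum_j\|1_j\|^2=1$, we get $E\langle\Psi,f\rangle^2\le5A/N$.

(ii) We may assume $4\eta\le1$. The projection of $Y_s$ on $U(\HH)$ is $U(e^{is\lambda}E\Psi)$, and $E\Psi$ vanishes on the interior bands. The variables $Z_s$, $\Pi_s$ and $\Psi(B)\Pi_s$ are orthogonal to $U(\HH)$. So, for either release, the error of a finite linear estimator projects to $U(e^{it\lambda}-v-w)$ with $v\in V_S$ and $w=1_*w$. By Lemma~\ref{lem:mass}, its mean square is at least
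\[
\|(1-1_*)(e^{it\lambda}-v)\|^2\ge(1-4\eta)\|e^{it\lambda}-v\|^2 .
\]
The minimum of $\|e^{it\lambda}-v\|^2$ over $v\in V_S$ is the denominator of $\PIP_{\rm lin}(t,S)$.
\end{proof}

\noindent{\bf Three lemmas for part (iii)}

Assume now that the data are Gaussian and that $\eta\le1/5000$. Put $F_a=U(\omega_a)$, so that $F=(F_0,\dots,F_k)$ is a standard Gaussian vector. A \emph{test variable} is $\varphi=\phi(F)\zeta(Y)$ with $\phi\in C_c^\infty(\RR^{k+1})$ and $\zeta$ bounded and measurable. We write $\partial_a\varphi=(\partial_a\phi)(F)\zeta(Y)$ and $\nabla\varphi=(\partial_a\varphi)_a$.

Let $\cP_d$ be the linear span of the products $c(\theta)U(u_1)\cdots U(u_p)$, where $p\le d$, the $u_i\in\HH$ are non-random, and $c$ is bounded and measurable. Elements of $\cP_d$ are functions of $(U,\theta)$, so they are independent of the variables $\xi_{mj}$.

Since $Y$ is independent of the key, we may compute expectations by fixing the key, writing $U(u)=Y(\overline\Psi u)$, and averaging over $Y$ first. All derivatives in the key are taken in this representation, with $Y$ fixed. By \eqref{eq:J},
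\begin{equation}\label{eq:deriv}
\frac{\partial U(u)}{\partial\theta_j}=-U(J\chi_ju),\qquad
\frac{\partial U(u)}{\partial\xi_{mj}}=-2^{-m}\,U\big(J\beta(m^2Ny-j)u\big).
\end{equation}
Indeed, $\overline\Psi u$ is a continuously differentiable $\HH$-valued function of each key coordinate, and $Y$ is a bounded linear map from $\HH$ into every $L^p$, $p<\infty$. So \eqref{eq:deriv} holds in every such $L^p$. This justifies the product rule, the chain rule and differentiation under the average over $Y$ below.

\begin{lemma}\label{lem:first}
There is $u\in\cP_2^{k+1}$ with $\|u\|_2\le9\sqrt\eta$ such that, for every test variable,
\[
E[F_0\varphi]=E[\partial_0\varphi]+E[U(1_*\omega_0)\varphi]+E[u\cdot\nabla\varphi].
\]
\end{lemma}
\begin{proof}
In this proof $j$ runs over the interior bands. Put $w_j=(1+e^{\theta_jJ})J1_j\omega_0$. It vanishes at $\theta_j=\pm\pi$. By \eqref{eq:deriv} and $\chi_j1_j=1_j$,
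\[
\frac{\partial}{\partial\theta_j}U(w_j)=U(-e^{\theta_jJ}1_j\omega_0)+U\big((1+e^{\theta_jJ})1_j\omega_0\big)=U(1_j\omega_0).
\]
Integrating the derivative of $U(w_j)\varphi$ over $\theta_j\in[-\pi,\pi]$ gives
\[
E[U(1_j\omega_0)\varphi]=\sum_aE[U(w_j)U(J\chi_j\omega_a)\partial_a\varphi].
\]
Summing over $j$ proves the identity, with
\[
u_a=\sum_jU(w_j)U(J\chi_j\omega_a)-(\omega_0,\omega_a).
\]
This lies in $\cP_2$ because $e^{\theta_jJ}=\cos\theta_j+J\sin\theta_j$.

The vector $E[u\mid\theta]$ lists the coordinates of $-P1_*\omega_0+\sum_jPe^{\theta_jJ}1_j\omega_0$ in the basis $(\omega_a)$. The terms of the sum are independent and centered. By Lemma~\ref{lem:mass},
\[
\|E[u\mid\theta]\|_2^2\le4\eta+\eta\sum_j\|1_j\omega_0\|^2\le5\eta .
\]
Given $\theta$, the summands of $u_a$ in one residue class of $j$ modulo $3$ involve disjoint sets of bands, so they are independent. The variance of a product of two centered jointly Gaussian variables is at most twice the product of their variances. Hence
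\[
\sum_a\Var(u_a\mid\theta)\le3\sum_j2\|w_j\|^2\sum_a\|\chi_j\omega_a\|^2\le3\sum_j8\|1_j\omega_0\|^2\cdot3\eta\le72\eta .
\]
Thus $\|u\|_2^2\le77\eta$.
\end{proof}

The next two lemmas use the Fock representation of the Wiener chaos \cite[Chapters 4 and 13]{Ja}. The $p$th chaos of $U$ is isometric to the symmetric tensor power $\HH^{\odot p}$, and different chaoses are orthogonal. For fixed $\theta$, an element of $\cP_d$ lies in the sum of the chaoses of order at most $d$. Multiplication by $U(x)$ is $\sC(x)+\sC(x)^*$, where $\sC(x)w=\sqrt{p+1}\,\mathrm{Sym}(x\otimes w)$ for $w\in\HH^{\odot p}$. One has $\sC(x)^*\sC(x')-\sC(x')\sC(x)^*=(x,x')$.

For a bounded operator $T$ on $\HH$, the derivation of polynomials that sends each $U(x)$ to $U(Tx)$ acts on $\HH^{\odot p}$ as $\sum_{q=1}^pT_{(q)}$, where $T_{(q)}$ applies $T$ to the $q$th factor. The operator $\sC(x)\sC(x')^*$ is of this form, with $Tw=(x',w)x$.

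Fix a layer $m$, let $j$ run over its indices in \eqref{eq:r}, and put
\[
\beta_j=\beta(m^2Ny-j),\qquad x_{ja}=J\beta_j\omega_a,\qquad (M_m)_{ab}=\sum_jU(x_{ja})U(x_{jb}).
\]
We have $\sum_j\beta_j^2\le1$, with equality on the interior bands. By Lemma~\ref{lem:mass},
\begin{equation}\label{eq:eps}
\sum_a\|x_{ja}\|^2\le\epsilon:=2\eta/m^2\qquad\text{for every }j.
\end{equation}

\begin{lemma}\label{lem:contract}
For $u\in\cP_{2m}^{k+1}$ we have $\|u-M_mu\|_2\le\frac14\|u\|_2$.
\end{lemma}
\begin{proof}
It is enough to argue for fixed $\theta$. The matrix $\Id-EM_m$ represents the quadratic form $((1-\sum_j\beta_j^2)v,v)$ on $V$. By Lemma~\ref{lem:mass} its norm is at most $4\eta$.

Split $M_m-EM_m$ into the sums over even and over odd $j$, and let $W$ be either one. Until the last step, $j$ has the corresponding parity, so the sets $\{\beta_j\ne0\}$ are disjoint. The commutation relation gives $W=W^++W^-+W^0$, where
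\[
W^+_{ab}=\sum_j\sC(x_{ja})\sC(x_{jb}),\qquad
W^0_{ab}=\sum_j\big(\sC(x_{ja})\sC(x_{jb})^*+\sC(x_{jb})\sC(x_{ja})^*\big),
\]
and $W^-$ is the adjoint of $W^+$.

On $\RR^{k+1}\otimes\HH^{\odot p}$, the operator $W^+$ is $\sqrt{(p+1)(p+2)}$ times $\Theta\otimes\Id$ followed by symmetrization. Here $\Theta:\RR^{k+1}\to\RR^{k+1}\otimes\HH\otimes\HH$ is given by $(\Theta c)_a=\sum_jx_{ja}\otimes J\beta_jv$, with $v=\sum_bc_b\omega_b$. Terms with different $j$ are orthogonal, so \eqref{eq:eps} gives
\[
\|\Theta c\|^2=\sum_j\|\beta_jv\|^2\sum_a\|x_{ja}\|^2\le\epsilon|c|^2 .
\]
Thus $W^+$ has norm at most $(p+2)\sqrt\epsilon$ on the $p$th chaos. By adjointness, $W^-$ has norm at most $p\sqrt\epsilon$ there.

On the same space $W^0$ is a sum of $p$ terms. Each applies $\sum_j\Omega_j$ to $\RR^{k+1}$ and one factor $\HH$, where
\[
(\Omega_jw)_a=\sum_b\big((x_{jb},w_b)\,x_{ja}+(x_{ja},w_b)\,x_{jb}\big),\qquad w\in\HH^{k+1}.
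\]
By the Cauchy--Schwarz inequality, $\|(\Omega_jw)_a\|\le2\|x_{ja}\|\sqrt\epsilon\,\|w\|$, so $\|\Omega_j\|\le2\epsilon$. The operator $\Omega_j$ depends only on the restriction of $w$ to $\{\beta_j\neq0\}$, and its values are supported there. Hence $\|\sum_j\Omega_j\|\le2\epsilon$, and $W^0$ has norm at most $2p\epsilon$ on the $p$th chaos.

Each of $W^+,W^-,W^0$ sends different chaoses to different chaoses. So its norm on the sum of the chaoses of order at most $2m$ is at most the bound for $p=2m$. Adding both parities,
\[
\|u-M_mu\|_2\le\big(2(4m+2)\sqrt\epsilon+8m\epsilon+4\eta\big)\|u\|_2\le\big(12\sqrt{2\eta}+20\eta\big)\|u\|_2 .
\]
For $\eta\le1/5000$ the last factor is at most $0.244$.
\end{proof}

\begin{lemma}\label{lem:layer}
For $u\in\cP_{2m}^{k+1}$ there is a random variable $\cE_m(u)$ such that $E[M_mu\cdot\nabla\varphi]=E[\cE_m(u)\varphi]$ for every test variable, and
\[
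\|\cE_m(u)\|_2\le\sqrt{5/4}\,(2m+1+2^m\pi)\|u\|_2 .
\]
\end{lemma}
\begin{proof}
Put $v_j=\sum_aU(x_{ja})u_a\in\cP_{2m+1}$ and $v=(v_j)_j$. By Lemma~\ref{lem:contract},
\[
\|v\|_2^2=E[u\cdot M_mu]\le\tfrac54\|u\|_2^2 .
\]
Let $D_j=2^m\partial/\partial\xi_{mj}$. By \eqref{eq:deriv}, $D_j\varphi=-\sum_aU(x_{ja})\partial_a\varphi$, so $M_mu\cdot\nabla\varphi=-\sum_jv_jD_j\varphi$. The density of $\xi_{mj}$ vanishes at $\pm1$, and integration by parts gives
\[
E[D_j(v_j\varphi)]=2^mE[\sigma_jv_j\varphi],\qquad\sigma_j=\pi\tan(\pi\xi_{mj}/2).
\]
The identity therefore holds with
\[
\cE_m(u)=\sum_jD_jv_j-2^m\sum_j\sigma_jv_j .
\]
The $\sigma_j$ are independent of one another and of $v$, with mean zero and variance $\pi^2$. So $\|\sum_j\sigma_jv_j\|_2=\pi\|v\|_2$.

For the other sum, fix $\theta$. On polynomials in $U$, the operator $D_j$ is the derivation sending $U(x)$ to $U(-J\beta_jx)$. It thus acts on $\HH^{\odot p}$ as the skew-adjoint operator $-\sum_{q=1}^p(J\beta_j)_{(q)}$. Since $\sum_j\beta_j^2\le1$, every $w\in\HH^{\odot p}$ satisfies
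\[
\sum_j\|D_jw\|^2\le p\sum_{q=1}^p\sum_j\|(J\beta_j)_{(q)}w\|^2\le p^2\|w\|^2 .
\]
So $w\mapsto(D_jw)_j$ has norm at most $2m+1$ on the sum of the chaoses of order at most $2m+1$. Its adjoint is $v\mapsto-\sum_jD_jv_j$. Averaging over $\theta$ gives $\|\sum_jD_jv_j\|_2\le(2m+1)\|v\|_2$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}, part (iii)}
\begin{proof}
There is nothing to prove if $\delta>1$. So let $\delta\le1$, which implies $\eta\le1/5000$.

Let $u^{(1)}$ be the vector in Lemma~\ref{lem:first}, and set $u^{(m+1)}=u^{(m)}-M_mu^{(m)}$. By induction and Lemma~\ref{lem:contract}, $u^{(m)}\in\cP_{2m}^{k+1}$ and $\|u^{(m)}\|_2\le9\sqrt\eta\,4^{1-m}$. Thus $u^{(1)}=\sum_{m\ge1}M_mu^{(m)}$ in $L^2$. Define
\[
\cE=U(1_*\omega_0)+\sum_{m\ge1}\cE_m(u^{(m)}).
\]
We have $\sum_{m\ge1}(2m+1+2^m\pi)4^{1-m}=44/9+4\pi<17.5$. So Lemmas~\ref{lem:mass} and~\ref{lem:layer} give
\[
\|\cE\|_2\le\big(2+9\sqrt{5/4}\cdot17.5\big)\sqrt\eta\le200\sqrt\eta=\sqrt\delta .
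\]
By Lemmas~\ref{lem:first} and~\ref{lem:layer}, every test variable satisfies
\begin{equation}\label{eq:score}
E[\partial_0\varphi]=E[(F_0-\cE)\varphi].
\end{equation}

Let $O=(F_1,\dots,F_k,\{Y_s\})$ be the attacker's observation. Let $\mu_O$ be the conditional law of $F_0$ given $O$, and write $E[\cE\mid F_0,O]=b_O(F_0)$. Apply \eqref{eq:score} to test variables that factor into a function of $F_0$ and a function of $O$, letting the first factor run through a countable dense set. For almost every $O$ we obtain
\[
\int\phi'\,d\mu_O=\int(x-b_O(x))\phi(x)\,d\mu_O(x)\qquad\text{for all }\phi\in C_c^\infty(\RR).
\]
So the distributional derivative of $\mu_O$ is the finite signed measure $(b_O(x)-x)\mu_O$. It follows first that $\mu_O$ has a Lebesgue density, and then that this density is absolutely continuous. The density $q$ of $\mu_O$ with respect to the standard Gaussian law $\gamma$ therefore satisfies $q'=b_Oq$.

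The Gaussian logarithmic Sobolev inequality \cite{Gr} states that $\int q\log q\,d\gamma\le\frac12\int_{\{q>0\}}(q')^2/q\,d\gamma$. In terms of relative entropy, this gives $\mathrm{KL}(\mu_O\|\gamma)\le\frac12\int b_O^2\,d\mu_O$. Now $F_0$ has law $\gamma$ and is the standardized residual of $U_t$ on $U_S$, so it is independent of $U_S$. Hence
\[
I(U_t;Y\mid U_S)=I(F_0;O)=E\,\mathrm{KL}(\mu_O\|\gamma)\le\tfrac12\|\cE\|_2^2\le\delta/2 .
\]
Finally, Gaussian laws maximize entropy at a given variance, so
\[
2\,\mathrm{KL}(\mu_O\|\gamma)\ge E[F_0^2\mid O]-1-\log\Var(F_0\mid O).
\]
Taking expectations and using Jensen's inequality gives $E\,\Var(F_0\mid O)\ge e^{-\delta}\ge1-\delta$. By \eqref{eq:reduce}, $\PIP(t,S)=E\,\Var(F_0\mid O)$, and both assertions follow.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The attacker can compute $Y$ under either release. For the direct release this is because $\Psi f_{XZ}$ is identified, as in the proof of Proposition~\ref{prop:nec}(a), and $\Psi(B)\Pi_t$ is obtained from $\{Z_t\}$ by the filter $\Psi f_{XZ}/f_Z$. By the Riemann--Lebesgue lemma, the denominator of $\PIP(0,S_\ell)$ tends to one. So it suffices to estimate $U_0$ from $Y$ and $U_{S_\ell}$.

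Fix $\epsilon>0$. Divide $[0,\pi]$ into $\lfloor2\pi L/\epsilon\rfloor+1$ intervals, over each of which the integral of $E|g'|$ is at most $\epsilon/2$. Consider the subspace of functions in $\HH$ that are constant on each of these intervals. Let $w_1,\dots,w_d$ be an orthonormal basis of it. Then $d\le4\pi L/\epsilon+2$.

For $\lambda,\lambda'$ in the same interval,
\[
E|e^{ig(\lambda)}-e^{ig(\lambda')}|^2\le2E|g(\lambda)-g(\lambda')|\le\epsilon .
\]
So the mean squared distance from the unit vector $\overline\Psi$ to the subspace is at most $\epsilon$. With $c=((\overline\Psi,w_n))_{n\le d}$, this means that $\rho=E|c|^2$ satisfies $1-\epsilon\le\rho\le1$.

Define the observable quantities
\[
G_s=\big(Y(e^{is\lambda}w_n)\big)_{n\le d},\qquad Q=\sum_{s\in S_\ell}U_s\,G_s\cdot G_0 .
\]
Given $\Psi$, the sequence $(U_s,G_s)$ is stationary and Gaussian, with $\Var(U_s)=1$, $\Var(G_s)=\Id$ and $\mathrm{Cov}(U_s,G_s)=c$. Its autocovariances are bounded by one and tend to zero at large lags. By Isserlis' formula and dominated convergence, the limits of $E[U_0Q]$ and $EQ^2$ may be computed as if the blocks at $0,\ell,\dots,k\ell$ were independent given $\Psi$. This yields
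\[
E[U_0Q]\to k\rho,\qquad EQ^2\to k(d+2\rho)+k(k-1)\rho=k\big(d+(k+1)\rho\big).
\]

Take $\epsilon=1/2$. The best constant multiple of $Q$ has limiting mean squared error
\[
1-\frac{k\rho^2}{d+(k+1)\rho}\le1-\frac{k}{4d+2k+2}\le1-\frac{k}{12k+101L},
\]
where we used $\rho\ge1/2$ and $d\le8\pi L+2$. Next take $\epsilon=\sqrt{4\pi L/k}$. The estimator $Q/k$ has limiting mean squared error
\[
1-\rho+\frac{d+\rho}{k}\le\epsilon+\frac{4\pi L}{\epsilon k}+\frac3k\le8\sqrt{\frac Lk}+\frac3k .\qedhere
\]
\end{proof}

\noindent{\bf Proof of Corollary~\ref{cor:minimax}}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, since $12k+101L\le113\max(k,L)$. For the upper bound, note that $1-\PIP\le1$ and $\kappa_0\ge1$. This settles the cases $k\ge L$ and $L<5c_0$. Otherwise apply Theorem~\ref{thm:main} with $h=f$ and $N=\lfloor L/c_0\rfloor$, for which $\eta\le4c_0\kappa_0k/L$.
\end{proof}

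\noindent{\bf Proof of Corollary~\ref{cor:ext}}
\begin{proof}
(a) The smooth function $R$ equals $0$ near $0$ and $1$ near $1$. So $\Psi$ equals $1$ near $\lambda=0$, equals $-1$ near $\lambda=\pm\pi$, and is smooth on the circle. Its coefficients therefore decay faster than any power. Evaluating $\Psi$ and its derivatives at $\lambda=0$ gives $\sum_j\psi_j=1$ and $\sum_jj^p\psi_j=0$ for all $p\ge1$. Hence $\Psi(B)$ fixes every polynomial.

(b) A scalar filter multiplies the spectral density matrix by $|\Psi|^2=1$. Scale each component of $U_t$ to have unit variance, and let $f$ be the spectral density matrix of the result. Take $\HH$ to consist of row-vector functions, with $(u,v)=(2\pi)^{-1}\int ufv^*\,d\lambda$. A (time, component) pair corresponds to $e^{is\lambda}$ times a coordinate vector. The diagonal entries of $\Gamma_\Lambda$ are again at most $A\alpha/N$, so Lemma~\ref{lem:mass} holds. Beyond that lemma, the proofs of (ii) and (iii) use only the isometry $u\mapsto U(u)$ and multiplication by scalar functions, so they apply unchanged.
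\end{proof}

\end{document}
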